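# Slow Return and Endless Departure: Limits of Realignment for Two-Layer ReLU Networks on Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of two-layer ReLU networks on two lines or two hyperplanes found that neurons align with subspace normals, may leave them during fitting, and then return. On hyperplanes they return in finite time and stay. We prove two limits on this last step, for gradient flow on the population exponential loss from balanced initialization.

First, let the classes be standard Gaussians on a line and on a $k$-dimensional subspace of $\mathbb R^{k+1}$, $k\ge2$, at an angle $\theta>0$ with $\cos\theta>2\sqrt k/(k+1)$. Take any width and any trajectory whose scores diverge on both supports. Then either the neurons do not realign, or their norm-weighted normal error is $t^{-(1-\cos\theta)/2+o(1)}$. An explicit trajectory attains this rate.

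Second, in the two-hyperplane model itself, the hypothesis $\mathbb E\|X\|^{-1}<\infty$ cannot be replaced by a moment condition of lower order. At every acute angle we construct bounded, spherically symmetric, balanced classes with the following property. With high probability over small random initialization, the neurons align and the loss vanishes, yet every neuron oscillates across its whole invariant cone forever.

## 1 Introduction

Networks trained from small initialization choose their features early: neuron directions concentrate before the loss moves appreciably (Maennel et al., 2018; Min et al., 2024; Boursier & Flammarion, 2025). Whether those features survive the rest of training is a separate question.

Anonymous (2026), hereafter [ADR], answer it for classes on two lines and on two hyperplanes. Each neuron first becomes normal to the support of the opposite class. It may later move inside an invariant cone, but it ends at the normal it first selected. For spherically symmetric classes on hyperplanes with $\mathbb E\|X\|^{-1}<\infty$, the return is exact and permanent after a finite time. The authors leave other dimensions open. Their experiments show the same pattern for several pairs of dimensions, and weaker realignment for the more asymmetric pairs.

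We ask how far the realignment theorem can be extended. In its proof, the residual forces of the two classes become asymptotically equal. That step relies on both classes having the same order of mass near the intersection of the supports. We study what happens when they do not.

> *Realignment depends on how the difficulty of the two classes compares at small scales. A fixed mismatch can slow it to a small power of time, and an alternating mismatch can prevent it altogether.*

Our contributions are:

1. **A lower bound for unequal dimensions.** For a Gaussian line against a Gaussian $k$-dimensional subspace with $\cos\theta>2\sqrt k/(k+1)$, no trajectory with diverging scores realigns permanently in finite time. Those that realign asymptotically all have the error exponent $(1-\cos\theta)/2$, regardless of width and initialization.
2. **A matching example.** An explicit trajectory, started from a large aligned configuration, has this exponent when $\cos\theta>2/(k+1)$. It never departs when $\cos\theta<2/(k+1)$.
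3. **A counterexample on two hyperplanes.** If only the inverse-moment hypothesis of [ADR] is weakened, then early alignment, cone invariance and fitting still hold, but the neuron directions and the classifier can fail to converge.

**Notation.** We write $c=\cos\theta$, $s=\sin\theta$ and $\sigma(x)=x_+=\max(x,0)$. The orthogonal projection onto $S$ is $\Pi_S$. The symbols $\lesssim$ and $\asymp$ hide positive constants. Differential relations hold for almost every time.

## 2 Setup and Data Geometry

**Data models.** The labels $Y=\pm1$ are equally likely, and class $y$ is supported on a subspace $S_y$. Fix unit vectors $\boldsymbol u_\pm$ at an angle $\theta\in(0,\pi/2)$, and let $U$ be their span. Let $\boldsymbol n_\pm\in U$ be unit vectors with $\boldsymbol n_\pm\perp\boldsymbol u_\pm$ and $\langle\boldsymbol n_-,\boldsymbol u_+\rangle=s=-\langle\boldsymbol n_+,\boldsymbol u_-\rangle$. The direct sums below are orthogonal.

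- In the **line–subspace model**, $\mathbb R^{k+1}=U\oplus V$ with $k\ge2$, $S_+=\operatorname{span}\boldsymbol u_+$ and $S_-=\operatorname{span}\boldsymbol u_-\oplus V$. Each class is a standard Gaussian on its support. This is the geometry that [ADR] use in their unequal-dimension experiments, in the case where the smaller support is a line.
- In the **two-hyperplane model**, $\mathbb R^d=U\oplus K$ with $d\ge3$ and $S_\pm=\operatorname{span}\boldsymbol u_\pm\oplus K$. A point of class $y$ is a uniform unit vector of $S_y$ multiplied by an independent radius $\rho_y>0$.

**Network and training dynamics.** The network and the loss are
$$f(\boldsymbol x)=\sum_{j=1}^Jv_j\,\sigma(\langle\boldsymbol w_j,\boldsymbol x\rangle),\qquad \mathcal L=\mathbb E\,e^{-Yf(X)}.$$
A *trajectory* is a solution of the Clarke flow $\dot\xi\in-\partial\mathcal L(\xi)$ in all parameters $\xi$, started with $|v_j|=\|\boldsymbol w_j\|>0$. A neuron is *positive* or *negative* according to the sign of $v_j$. Put $r_j=\|\boldsymbol w_j\|$ and $\widehat{\boldsymbol w}_j=\boldsymbol w_j/r_j$. *Random initialization at scale $\varepsilon$* means $r_j(0)=\varepsilon$, with independent uniform directions and fair signs.

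**Normal error and scores.** The normal error $e_j$ is $\|\Pi_{S_-}\widehat{\boldsymbol w}_j\|$ for a positive neuron and $\|\Pi_{S_+}\widehat{\boldsymbol w}_j\|$ for a negative one. Set
$$e_{\max}=\max_je_j,\qquad \bar e=\frac{\sum_jr_j^2e_j}{\sum_jr_j^2}\le e_{\max}.$$
We say that *the scores diverge* if
$$m_*(t):=\min_{y=\pm1}\ \min_{\boldsymbol x\in S_y,\ \|\boldsymbol x\|=1}yf(\boldsymbol x;t)\longrightarrow\infty .$$
This is the line–subspace counterpart of the divergence of the four scores in [ADR, Theorem A.4].

**Arcs.** For each orientation $\tau=\pm1$, the positive arc runs from the normal $\tau\boldsymbol n_-$ to $\tau\boldsymbol u_+$. The negative arc runs from the normal $-\tau\boldsymbol n_+$ to $\tau\boldsymbol u_-$. These four arcs have length $\pi/2-\theta$ and generate the invariant cones of [ADR].

## 3 Main Results

The first theorem shows that two conclusions of the hyperplane theory, diverging scores and finite-time realignment, can be incompatible when the dimensions differ. Let $N=\sum_jr_j^2$, and let $N_-$ be the same sum over the negative neurons.

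**Theorem 3.1.** *In the line–subspace model, assume $\cos\theta>2\sqrt k/(k+1)$. Consider any width and any trajectory whose scores diverge. If $e_{\max}(t)\to0$, then:*

1. ***(Exact exponent.)*** $\bar e(t)=t^{-(1-\cos\theta)/2+o(1)}$.
2. ***(Cancellation.)*** $N\asymp t^{1/2}$ *and* $N_-=t^{(\cos\theta)/2+o(1)}$, *while* $f(\pm\boldsymbol u_-;t)=o(N_-)$.

*Hence, whether or not $e_{\max}\to0$, we have $\limsup_{t\to\infty} t^{b}e_{\max}(t)=\infty$ for every $b>(1-\cos\theta)/2$.*

The angle condition holds for $\theta<19.4^\circ$ when $k=2$, for $\theta<36.8^\circ$ when $k=4$, and for any fixed acute angle once $k$ is large. The exponent is about $\theta^2/4$ at small angles. At $\theta=30^\circ$ it is $0.067$, a rate at which one decade of error costs about fifteen decades of time.

The next result shows that the exponent is attained and that some condition on the angle is necessary.

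**Proposition 3.2.** *For every $k\ge2$ and $\theta\in(0,\pi/2)$, the line–subspace model has a trajectory of width $2k+2$, started at large norm with $e_{\max}(0)=0$, whose scores diverge and for which $e_{\max}\to0$. If $\cos\theta>2/(k+1)$, it satisfies parts 1 and 2 of Theorem 3.1. If $\cos\theta<2/(k+1)$, it has $e_{\max}(t)=0$ for all $t$.*

The second theorem keeps every hypothesis of [ADR, Theorem 3.2] except $\mathbb E\rho_\pm^{-1}<\infty$.

**Theorem 3.3.** *Fix $d\ge3$, $\theta\in(0,\pi/2)$, and a function $\chi:(0,2]\to[0,\infty)$ with $\chi(r)=o(1/r)$ as $r\downarrow0$. There are radial laws on $(0,2]$, with $\mathbb E\rho_\pm=1$ and $\mathbb E\chi(\rho_\pm)<\infty$, for which the two-hyperplane model behaves as follows. For every width $J$ and every sufficiently small $\varepsilon$, with probability at least $1-5(3/4)^J$ over random initialization at scale $\varepsilon$, every trajectory satisfies:*

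1. ***(Alignment and fitting.)*** *All neurons reach normals, they then remain on the corresponding arcs, and $\mathcal L\to0$.*
2. ***(Endless departure.)*** *Each neuron lies exactly on its normal during arbitrarily late time intervals, and the set of limit points of $\widehat{\boldsymbol w}_j(t)$ is its entire arc.*
3. ***(No limiting classifier.)*** *The direction $\xi/\|\xi\|$ does not converge. At every point $\boldsymbol x\in K+\alpha\boldsymbol u_++\beta\boldsymbol u_-$ with $\alpha\beta>0$, the sign of $f(\boldsymbol x;t)$ changes infinitely often.*

Part 1 follows from [ADR], and parts 2 and 3 are new. Taking $\chi(r)=1/(r\log(e+1/r))$ makes $\mathbb E\rho_\pm^{-p}$ finite for every $p<1$. Part 2 also shows that the invariant cones cannot be narrowed for these data, even at late times.

| Population | Late behavior of the neurons |
|---|---|
| Two hyperplanes, under the hypotheses of [ADR, Theorem C.9] | Exactly normal after a finite time |
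| Line and subspace, under the hypotheses of Theorem 3.1 | Error $t^{-(1-\cos\theta)/2+o(1)}$, or no realignment |
| Two hyperplanes, with the radii of Theorem 3.3 | Oscillation over the whole cone |

**Connections with prior work.** The closest work is [ADR]. We use its Clarke calculus, early alignment and cone invariance. The first two steps in the proof of Theorem 3.3 are quantitative versions of its margin barrier and its dissipation argument.

For finite data, homogeneous networks that fit the sample have a monotone normalized margin (Lyu & Li, 2020) and, under a definability condition, converge in direction (Ji & Telgarsky, 2020). Our Lyapunov functions adapt the margin argument to a lower-order part of a population loss. Theorem 3.3 shows that directional convergence can fail for bounded populations.

Nonconvergence is known for specially built objectives. Examples include a smooth homogeneous model (Lyu & Li, 2020), a loss with spiraling trajectories (Lau, 2026), and a loss for linear predictors whose tail alternates between two behaviors (Ji et al., 2020). Our construction shares the idea of alternating scales with the last of these. It keeps the standard loss and network and changes only the radii of the data.

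Logarithmically slow convergence on finite data is known for linear models (Soudry et al., 2018) and for a two-neuron network (Smorodinsky et al., 2026). Braun & Imaizumi (2026) analyze a zero-margin population, Gaussian XOR, in which symmetric blocks of neurons grow at comparable rates. Theorem 3.1 concerns classes that call for different growth rates. We know of no earlier result with an exponent set by the angle between the classes.

## 4 Unequal Dimensions: Cancellation Slows Realignment

This section and the next are informal. Complete proofs are in the appendices.

**Dimension proposes a growth rate.** Aligned neurons of total squared norm $N$ fit a $k$-dimensional Gaussian class to a loss of order $N^{-k}$. Homogeneity gives $\dot N\asymp N^{-k}$, so $N\asymp t^{1/(k+1)}$. Left alone, the positive mass would grow like $t^{1/2}$ and the negative mass like $t^{1/(k+1)}$.

**The angle imposes another.** The positive class pulls a neuron at $\boldsymbol n_-$ sideways with $\cos\theta$ times its full force. The neuron stays near the normal only if the negative class supplies an equal opposing force. That same force makes a negative neuron at $\pm\boldsymbol n_+$ grow, and its squared norm reaches order $t^{(\cos\theta)/2}$.

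**Cancellation reconciles them.** If $t^{(\cos\theta)/2}\gg t^{1/(k+1)}$, such a neuron would fit the negative class so well that the opposing force would disappear. The positive neurons therefore tilt until they cancel almost all of its output. The tilt needed is the ratio of the two masses, $t^{(\cos\theta)/2}/t^{1/2}$.

**From the picture to a proof.** For arbitrary width the neuron directions cannot be tracked individually. We subtract from the loss the value it would have on the positive class if all neurons were normal. The remainder obeys closed differential inequalities, and these give a Lyapunov function for each candidate growth exponent of $N_-$. Every candidate below $(\cos\theta)/2$ is then shown to be exceeded.

## 5 Two Hyperplanes: Departure Recurs

We place tiny atoms of radial mass at rapidly decreasing radii and assign them to the two classes in turn. An atom is negligible until the scores approach the reciprocal of its radius. Afterwards it makes its class much harder than before.

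Suppose the latest atom belongs to the negative class. There is then a long quiet period in which the network realigns exactly, with the negative neurons far heavier than the positive ones. The next atom belongs to the positive class. It holds the positive residual above a fixed level while the negative residual keeps falling.

Heavy positive neurons would restore the balance by tilting slightly, because their tilt would damage the fit of the negative class. Light ones have no such effect, so they travel almost to the far edge of their cone. The following atom exchanges the roles of the classes.

## 6 Conclusion and Discussion

Realignment is less robust than early alignment. Finite-time realignment can fail already for Gaussians on a line and a plane in $\mathbb R^3$. On hyperplanes, even asymptotic realignment can fail when the inverse moment is infinite.

**Limitations.** Theorem 3.1 assumes that the scores diverge, and we do not prove this for random initialization. It treats only the case where the smaller support is a line. For $2/(k+1)<\cos\theta\le2\sqrt k/(k+1)$ we exhibit a slow trajectory, but do not decide whether fast ones also exist. The oscillations in Theorem 3.3 occur on extremely long time scales. All results concern population gradient flow.

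## A Results That Apply to Both Models

### A.1 Clarke dynamics

We use the following from [ADR, Propositions 1–3 and Theorem A.1]. It requires only that $\mathbb E\|X\|^2e^{b\|X\|}<\infty$ for all $b>0$. Trajectories exist for all time, $|v_j|=r_j>0$, and the sign of $v_j$ is constant. Moreover,
$$\dot{\boldsymbol w}_j=v_j\,\mathbb E\big[Ye^{-Yf(X)}\alpha_jX\big],\qquad -\dot{\mathcal L}=\sum_j\big(\|\dot{\boldsymbol w}_j\|^2+\dot r_j^2\big). \tag{1}$$
Here the gate $\alpha_j\in[0,1]$ equals $1$ where $\langle\boldsymbol w_j,X\rangle>0$ and $0$ where $\langle\boldsymbol w_j,X\rangle<0$.

### A.2 Planar equations

Consider neurons that stay in $U$ and start on the two normals of one orientation $\tau$. Define
$$m_y=yf(\tau\boldsymbol u_y),\qquad R_y=\mathbb E\big[\sigma(\langle\tau\boldsymbol u_y,X\rangle)\,e^{-Yf(X)}\mathbf 1_{Y=y}\big]>0 .$$
Let $N_y$ be the total squared norm of those with sign $y$, and let $\psi_y$ be their angle from the normal. By [ADR, Propositions 6–7 and Corollary A.2], $\psi_y$ stays in $[0,\pi/2-\theta]$ and
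$$\begin{aligned}
m_y&=N_y\sin(\theta+\psi_y)-N_{-y}\sin\psi_{-y},\\
\dot N_y&=2G_yN_y,& G_y&=R_y\sin(\theta+\psi_y)-R_{-y}\sin\psi_y,\\
\dot\psi_y&=T_y\ \text{ if }\psi_y>0,& T_y&=R_y\cos(\theta+\psi_y)-R_{-y}\cos\psi_y .
\end{aligned}\tag{2}$$
Almost everywhere on $\{\psi_y=0\}$ we have $\dot\psi_y=0\ge T_y$. A neuron on its normal stays there while $R_{-y}>cR_y$. These facts come from projecting (1) onto $U$, and use only that $R_\pm$ are positive and continuous.

One angle per group suffices. Indeed, two solutions of the angle equation satisfy $\frac{d}{dt}(\psi-\tilde\psi)^2\le2(R_++R_-)(\psi-\tilde\psi)^2$, so they agree if they agree initially.

Direct calculation gives
$$G_y\cos\psi_y-T_y\sin\psi_y=sR_y. \tag{3}$$
For $\psi_y>0$, with $b_y=c+\sin\psi_y\sin(\theta+\psi_y)\le2$, it also gives
$$\begin{aligned}\tfrac{d}{dt}\big[N_y\sin(\theta+\psi_y)\big]&=N_y\big[R_y(1+\sin^2(\theta+\psi_y))-b_yR_{-y}\big],\\
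-\tfrac{d}{dt}\big[N_y\sin\psi_y\big]&=N_y\big[R_{-y}(1+\sin^2\psi_y)-b_yR_y\big].\end{aligned}\tag{4}$$
On $\{\psi_y=0\}$ the left sides equal $2s^2N_yR_y$ and $0$.

## B Proofs for the Line–Subspace Model

In Sections B.1–B.4 we fix a trajectory with $m_*\to\infty$ and $e_{\max}\to0$. All estimates are for large $t$, and constants may depend on the trajectory. Sums $\sum^+$ and $\sum^-$ run over the positive and the negative neurons.

Let $g=-f|_{S_-}$, and define
$$\mathsf E[\phi]=\mathbb E\big[\phi(X)e^{-g(X)}\mathbf 1_{Y=-1}\big],\qquad \mathcal L_-=\mathsf E[1].$$
With $\varphi$ the standard normal density, put
$$\Lambda(m)=\tfrac12\int_0^\infty e^{-mx}\varphi(x)\,dx,\quad A=-\frac{d\Lambda}{dm},\quad m^\tau=f(\tau\boldsymbol u_+),\quad R^\tau=A(m^\tau).$$
Thus $\mathcal L=\sum_\tau\Lambda(m^\tau)+\mathcal L_-$. As $m\to\infty$, we have $\Lambda\sim\kappa/m$, $A\sim\kappa/m^2$ and $dA/dm\sim-2\kappa/m^3$, where $\kappa=\varphi(0)/2$.

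By (1), $\dot{\boldsymbol w}_j=v_j(F_j^+-F_j^-)$. Here $F_j^+\in S_+$ has norm at most $\max_\tau R^\tau$, and $F_j^-=\mathsf E[\alpha_jX]\in S_-$. Since $\alpha_jx\le\sigma(x)$ for every real $x$,
$$\langle\boldsymbol w_l,F_j^-\rangle\le\mathsf E\big[\sigma(\langle\boldsymbol w_l,X\rangle)\big]=\langle\boldsymbol w_l,F_l^-\rangle\qquad\text{for all }j,l. \tag{5}$$

### B.1 The two classes at leading order

**Lemma B.1.** *We have $\mathsf E[g]=(k-o(1))\mathcal L_-\le k\mathcal L_-$. The quantity $Q=\sum_j\|\Pi_V\boldsymbol w_j\|^2$ satisfies $\dot Q=2(k-1+o(1))\mathcal L_-$.*

*Proof.* For a subspace $V'\subseteq S_-$, Gaussian integration by parts gives
$$\mathsf E\langle\Pi_{V'}X,\nabla g\rangle=(\dim V')\,\mathcal L_--\mathsf E\|\Pi_{V'}X\|^2 .$$
On a ray of $S_-$, the radial weight is $r^{k-1}e^{-br}e^{-r^2/2}$ with $b\ge m_*$. Removing the decreasing factor $e^{-r^2/2}$ can only increase the normalized second moment. Hence $\mathsf E\|X\|^2\le k(k+1)m_*^{-2}\mathcal L_-$.

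For $V'=S_-$, use Euler's identity $\langle X,\nabla g\rangle=g$. For $V'=V$, note that $V\perp S_+$, so (1) gives $\dot Q=2\mathsf E\langle\Pi_VX,\nabla g\rangle$. In this identity a neuron orthogonal to $S_-$ contributes zero to both sides, and every other gate is determined almost surely on $S_-$. □

Write a positive neuron as $\boldsymbol w_j=h_j\boldsymbol n_-+\boldsymbol b_j$ with $\boldsymbol b_j\in S_-$. Since $\|\boldsymbol b_j\|=o(r_j)$, both $h_j$ and $\langle\boldsymbol w_j,\boldsymbol u_+\rangle$ eventually have the same constant sign $\tau_j$. Therefore
$$\dot h_j=\tau_jsr_jR^{\tau_j},\qquad \dot{\boldsymbol b}_j=r_j\big(\tau_jcR^{\tau_j}\boldsymbol u_--F_j^-\big). \tag{6}$$
Let $H^\tau=\sum^+_{\tau_j=\tau}r_j^2$ and $\Delta^\tau=m^\tau-sH^\tau$. Then $\Delta^\tau=O(e_{\max}N)$.

**Lemma B.2.** *We have $N\asymp H^\tau\asymp\sqrt t$, $m^\tau\sim sH^\tau$ and $R^\tau\sim1/(4st)$.*

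*Proof.* Put $B=\mathbb E[Yfe^{-Yf}]=\sum_\tau m^\tau R^\tau+\mathsf E[g]$. By (1) and Cauchy–Schwarz,
$$\dot N=2B,\qquad -\dot{\mathcal L}\ge2\sum_j\dot r_j^2\ge2B^2/N .$$
Integration by parts gives $\Lambda-mA=\frac12\int_0^\infty x^2e^{-mx}\varphi\,dx=O(\Lambda^3)$. Since $\mathcal L\to0$ and $k\ge2$, Lemma B.1 yields $\mathcal L(1-\mathcal L)\le B\le k\mathcal L$. It follows that $N\mathcal L/(1-\mathcal L)$ is nonincreasing.

Together with $\mathcal L\ge\Lambda(m^\tau)$, this gives $N\lesssim1/\mathcal L\lesssim m^\tau\le N$. Hence $\dot N\asymp1/N$ and $m^\tau\asymp N\asymp\sqrt t$. As $\Delta^\tau=o(N)$, we get $m^\tau\sim sH^\tau$.

Finally, $\tilde H=\sum^+_{\tau_j=\tau}h_j^2$ is asymptotic to $H^\tau$, and (6) gives $\frac{d}{dt}\tilde H^2\to4\kappa/s$. Thus $(m^\tau)^2\sim4s\kappa t$ and $R^\tau\sim1/(4st)$. □

### B.2 Equations for the remainder

Define
$$P=\sum_\tau\big[\Lambda(sH^\tau)-\Lambda(m^\tau)\big],\qquad \beta={\sum}^+r_j\langle\boldsymbol b_j,\tau_j\boldsymbol u_-\rangle,$$
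$$Z={\sum}^+\|\boldsymbol b_j\|^2,\qquad D={\sum}^+\|\dot{\boldsymbol b}_j\|^2+2{\sum}^-\dot r_l^2 .$$
The quantity $P$ is the loss that the positive class saves through misalignment.

**Lemma B.3.**

1. *Every positive neuron has $r_j\|\boldsymbol b_j\|\le N_-$. Also $Z=o(N_-)$ and $\beta\le(s+o(1))N_-$.*
2. $tP=\frac{c}{4s}\beta+o(N_-)$, *and* $tP=o(\sqrt t)$.
3. $\frac{d}{dt}(P-\mathcal L_-)\ge D-P/t-o(N_-/t^2)$.
4. $\frac12\frac{d}{dt}(N_-+Z)=\mathsf E[g]+P+o(N_-/t)$.
5. $\frac12\dot N_-\ge\mathsf E[g]-o(N_-/t)$.

*Proof.* **Part 1.** If $\boldsymbol b_j\ne0$, then $g(\boldsymbol b_j/\|\boldsymbol b_j\|)>0$, which gives $r_j\|\boldsymbol b_j\|\le N_-$. So $Z\le Je_{\max}N_-$. Since $\boldsymbol u_-=c\boldsymbol u_+-s\boldsymbol n_+$,
$$0<g(\boldsymbol u_-)+g(-\boldsymbol u_-)\le{\sum}^-r_l|\langle\boldsymbol w_l,\boldsymbol u_-\rangle|-\beta\le(s+o(1))N_--\beta. \tag{7}$$

**Part 2.** Use $\boldsymbol u_+=c\boldsymbol u_-+s\boldsymbol n_-$ and $0\le r_j^2-r_j|h_j|\le\|\boldsymbol b_j\|^2$ to obtain
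$$\Delta^\tau=c\,{\sum}^+_{\tau_j=\tau}r_j\langle\boldsymbol b_j,\tau\boldsymbol u_-\rangle+O(Z)+O(e_{\max}N_-).$$
Thus $\Delta^\tau=O(N_-)$ and $\sum_\tau\Delta^\tau=c\beta+o(N_-)$. Also $\Delta^\tau=o(\sqrt t)=o(m^\tau)$, so the mean value theorem gives $P=\sum_\tau(1+o(1))R^\tau\Delta^\tau$. Now apply Lemma B.2.

**Part 3.** We have $P-\mathcal L_-=\sum_\tau\Lambda(sH^\tau)-\mathcal L$. Differentiate using (1) and (6). A negative neuron contributes at least $2\dot r_l^2$. With $\tilde R^\tau=A(sH^\tau)$, a positive neuron with $\tau_j=\tau$ contributes
$$\|\dot{\boldsymbol b}_j\|^2+s^2r_j^2(R^\tau)^2+\dot r_j^2-2s\tilde R^\tau r_j\dot r_j\ \ge\ \|\dot{\boldsymbol b}_j\|^2-s^2r_j^2\big[(\tilde R^\tau)^2-(R^\tau)^2\big].$$
By the mean value theorem, the bracket equals $(4+o(1))(R^\tau)^2\Delta^\tau/m^\tau$. The subtracted terms therefore sum to
$$\sum_\tau(1+o(1))R^\tau\Delta^\tau/t=P/t+o(N_-/t^2).$$

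**Part 4.** Since $N_-+Z=N-\sum^+h_j^2$, half of its derivative is
$$B-s{\sum}^+R^{\tau_j}r_j|h_j|=\mathsf E[g]+\sum_\tau R^\tau\big(\Delta^\tau+O(Z)\big).$$

**Part 5.** We have $\frac12\dot N_-=\sum^-r_l\langle\boldsymbol w_l,F_l^--F_l^+\rangle$. By (5), the terms with $F_l^-$ sum to at least $\mathsf E[g]$. The remaining terms are $O(e_{\max}N_-/t)$. □

### B.3 A family of Lyapunov functions

In Sections B.3 and B.4 a prime denotes $t\,\frac{d}{dt}$. Let $\operatorname{Av}$ be the average over negative neurons with weights $r_l^2/N_-$. Put $a=1/(k+1)$, $W=t(P-\mathcal L_-)$, and
$$z_l=\frac{r_l'}{r_l},\quad \bar z=\operatorname{Av}z,\quad \ell=\frac{t\mathcal L_-}{N_-},\quad p=\frac W{N_-},\quad q=\frac Q{N_-},\quad \delta=\frac{\sum^+\|\boldsymbol b_j'\|^2}{N_-}.$$
For $\gamma,\eta,q_0\in[0,1]$ define
$$\Phi=t^{-\gamma}\Big(W-\frac\gamma2N_-+\eta(q_0N_--Q)\Big),\qquad \Gamma=\delta+2\operatorname{Av}\Big(z-\frac\gamma2\Big)^2 .$$

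**Lemma B.4.** *Suppose that either*

- *(a) $\gamma=a$ and $q_0=(k-1)/k$, or*
- *(b) $\gamma>a$, $q_0=0$ and $2\eta(k-1)\le\gamma(k+1)-1$.*

*Then*
$$t^\gamma\Phi'/N_-\ge\tfrac12\Gamma+\eta\gamma(q-q_0)-o(1). \tag{8}$$

*Proof.* Write $\epsilon$ for any term of size $o(1)(1+\delta+\operatorname{Av}z^2)$, or equivalently of size $o(1)(1+\Gamma)$.

We have $N_-'=2\bar zN_-$ and $|Z'|\le2\sqrt{Z\delta N_-}=\epsilon N_-$. Part 4 of Lemma B.3 then gives $\bar z=(k+o(1))\ell+tP/N_-+\epsilon$. Since $tP/N_-=p+\ell$ is bounded, $\ell=O(1+\Gamma)$, and so $o(\ell)=\epsilon$. Lemmas B.1 and B.3 now read
$$\bar z=(k+1)\ell+p+\epsilon,\qquad \bar z\ge k\ell-\epsilon,$$
$$Q'/N_-=2(k-1)\ell+\epsilon,\qquad W'/N_-\ge\delta+2\operatorname{Av}z^2-\ell-\epsilon .$$
Differentiate $\Phi$ and eliminate $p$ with the first relation:
$$\frac{t^\gamma\Phi'}{N_-}\ge\Gamma+\big[(\gamma(k+1)-1)\ell+2\eta(q_0\bar z-(k-1)\ell)\big]+\eta\gamma(q-q_0)-\epsilon .$$
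The bracket is at least $-\epsilon$ in case (a), and is nonnegative in case (b). □

**Lemma B.5.** *We have $N_-\gtrsim t^a$ and $N_-=o(\sqrt t)$.*

*Proof.* Since $g(\boldsymbol x)\le N_-\|\boldsymbol x\|$, we have $N_-\ge m_*\to\infty$ and $\mathcal L_-\gtrsim N_-^{-k}$. By part 5 of Lemma B.3, $x=N_-^{k+1}/t$ satisfies $x'\ge c_0-2x$ for some $c_0>0$. This proves the lower bound.

For the upper bound, apply (8) with $\gamma=a$ and $\eta=0$. As $N_-\lesssim\sqrt t$, we get $\Phi'\ge-o(t^{1/2-a})$. Because $a<1/2$, integration gives $\Phi\ge-o(t^{1/2-a})$. Therefore $\frac a2N_-\le tP-t^a\Phi\le o(\sqrt t)$. □

The next lemma is where the positive neurons force the negative ones to grow. For a negative neuron put $\omega_l=|\langle\widehat{\boldsymbol w}_l,\boldsymbol n_+\rangle|$. Decomposing $\boldsymbol w_l$ along $\boldsymbol u_+$, $\boldsymbol n_+$ and $V$, and using $Z=o(N_-)$, gives $\operatorname{Av}\omega^2=1-q+o(1)$.

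**Lemma B.6.** *For $\gamma\le c/2$,*
$$\sqrt\Gamma\ \ge\ \frac c4\operatorname{Av}\Big(\omega-\frac{2\gamma}c\Big)_+-o(1)\ \ge\ \frac c8\Big(1-q-\frac{4\gamma^2}{c^2}\Big)-o(1). \tag{9}$$

*Proof.* Given a negative neuron $l$, choose $\tau$ with $\tau\langle\boldsymbol w_l,\boldsymbol u_-\rangle\ge0$. Choose a positive neuron $j$ with $\tau_j=\tau$ and $r_j^2\ge H^\tau/J$. By (5) and (6),
$$z_l=t\langle\widehat{\boldsymbol w}_l,F_l^--F_l^+\rangle\ge t\langle\widehat{\boldsymbol w}_l,F_j^-\rangle-o(1)\ge tcR^\tau|\langle\widehat{\boldsymbol w}_l,\boldsymbol u_-\rangle|-\frac{\|\boldsymbol b_j'\|}{r_j}-o(1).$$
Here $|\langle\widehat{\boldsymbol w}_l,\boldsymbol u_-\rangle|=s\omega_l+o(1)$. By Lemmas B.2 and B.5, $\|\boldsymbol b_j'\|/r_j\le\sqrt{\delta N_-}/r_j=o(1)\sqrt\delta$. Hence
$$z_l\ge\frac c4\,\omega_l-o(1)(1+\sqrt\Gamma).$$
The first inequality follows from $\sqrt\Gamma\ge\operatorname{Av}(z-\gamma/2)_+$. The second follows from $(\omega-x)_+\ge(\omega^2-x^2)/2$ for $\omega,x\in[0,1]$. □

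### B.4 Proof of Theorem 3.1

**The Lyapunov functions increase at a definite rate.** Let $\gamma\in[a,c/2)$, and take $q_0$ as in Lemma B.4. Put
$$\zeta=\tfrac12\big(1-q_0-4\gamma^2/c^2\big).$$
In case (b), $\zeta>0$ because $\gamma<c/2$. In case (a), $\zeta>0$ is exactly the hypothesis $c>2\sqrt k/(k+1)$.

Choose the largest $\eta\le\frac14(c\zeta/9)^2$ allowed by Lemma B.4. When $q\le q_0+\zeta$, (9) gives $\Gamma\ge(c\zeta/9)^2$, while $\eta\gamma(q-q_0)\ge-\eta$. When $q>q_0+\zeta$, that same term is at least $\eta\gamma\zeta$. So for large $t$, (8) gives
$$\Phi'\ge\kappa_\gamma N_-t^{-\gamma}, \tag{10}$$
where $\kappa_\gamma>0$ is bounded below on compact subsets of $(a,c/2)$. Parts 1 and 2 of Lemma B.3 also give $\Phi\le2N_-t^{-\gamma}$.

**Every exponent below $c/2$ is exceeded.** Suppose $N_-\gtrsim t^\gamma$. Then (10) gives $\Phi\to+\infty$ and $\Phi'\ge\frac12\kappa_\gamma\Phi$. Hence $N_-\gtrsim t^{\gamma+\kappa_\gamma/2}$.

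Lemma B.5 starts this iteration at $\gamma=a$. Any fixed $\gamma<c/2$ is then passed in finitely many steps. In particular, for every $\gamma\in(a,c/2)$ we eventually have $\Phi>0$, and so $p\ge\gamma/2$. Thus $\liminf p\ge c/4$.

**The bound is saturated.** By Lemma B.3,
$$p+\ell=\frac{c\beta}{4sN_-}+o(1)\le\frac c4+o(1).$$
It follows that $\ell\to0$, $p\to c/4$ and $\beta\sim sN_-$. Part 4 of that lemma becomes $(N_-+Z)'=(c/2+o(1))(N_-+Z)$, so $N_-=t^{c/2+o(1)}$. Inequality (7) gives $f(\pm\boldsymbol u_-)=o(N_-)$.

Finally, $N\bar e=\sum^+r_j\|\boldsymbol b_j\|+o(N_-)$, and the sum lies between $\beta$ and $JN_-$. Hence $\bar e\asymp N_-/\sqrt t=t^{-(1-c)/2+o(1)}$. □

**Remark B.7.** Suppose $\omega_l\in\{0,1\}$ for every negative neuron. The first inequality in (9) then reads $\sqrt\Gamma\ge(c/4-\gamma/2)(1-q)-o(1)$. In case (a), this is bounded below for $q\le q_0+1/(2k)$ as soon as $c>2/(k+1)$. So (10), and with it the theorem, holds for such trajectories under this weaker condition.

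### B.5 Proof of Proposition 3.2

**A symmetric trajectory.** Let $\boldsymbol e_1,\dots,\boldsymbol e_{k-1}$ be an orthonormal basis of $V$. Start with:

- two positive neurons along $\pm\boldsymbol n_-$, each of squared norm $N_+$;
- two negative neurons along $\pm\boldsymbol n_+$, each of squared norm $N_-$;
- negative neurons along all $\pm\boldsymbol e_i$, each of squared norm $\mu$.

In this subsection $N_\pm$ have the meaning of Section A.2.

Consider the finite group generated by negating $U$, negating one $\boldsymbol e_i$, and permuting the $\boldsymbol e_i$. Let it act on the input weights together with the matching permutation of neurons. It preserves $\mathcal L$ and fixes the initial point.

On the fixed subspace, the Clarke subdifferential of the restricted loss lies in the projection of $\partial\mathcal L$ (Clarke, 1983, Theorem 2.3.10). That projection is the group average, which maps the convex invariant set $\partial\mathcal L$ into itself. So a trajectory of the restricted loss is a trajectory of $\mathcal L$, and we take one.

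The first four neurons stay in $U$ and obey (2). The others keep their directions. With $\lambda=4\Lambda$, independence of the Gaussian coordinates gives
$$R_+=A(m_+),\qquad R_-=A(m_-)\lambda(\mu)^{k-1},\qquad \dot\mu=2\mu A(\mu)\lambda(m_-)\lambda(\mu)^{k-2}.$$

Put $\varrho=R_-/R_+$, and fix $\varrho_1$ with $\max\{c,2/(k+1)\}<\varrho_1<1$. Start with $N_-=\mu=M$, and choose $N_+\asymp M^{(k+1)/2}$ so that $\varrho=\varrho_1$. Fix a small $\epsilon_0>0$ and then a large $M$. Let $I$ be the maximal initial interval on which
$$\varrho<1,\qquad N_-<\epsilon_0N_+,\qquad m_->\sqrt M .$$
Below, constants do not depend on $\epsilon_0$ or $M$, and $o(1)$ is uniform on $I$ as $M\to\infty$.

On $I$ we have $\psi_-=0$. The angle $\psi=\psi_+$ satisfies $\sin\psi<N_-/N_+$, because $m_->0$. Also
$$\varrho\asymp\frac{m_+^2}{m_-^2\mu^{k-1}},\qquad \dot\mu=(2+o(1))R_-m_-\le(1+o(1))\dot N_-,$$
so $\mu\le(1+o(1))N_-$. Differentiating the residuals gives
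$$\frac{\dot\varrho}\varrho=(2+o(1))\frac{\dot m_+}{m_+}-(2+o(1))\frac{\dot m_-}{m_-}-(k-1+o(1))\frac{\dot\mu}\mu. \tag{11}$$

**The ratio stays at most $\varrho_1$.** Suppose $\varrho\ge\varrho_1$. If $\psi=0$, then (11) is at most $2sR_+(2-(k+1)\varrho_1+o(1))<0$. If $\psi>0$, then $\dot\psi\le-(\varrho_1-c)R_+\cos\psi$, and so
$$\dot m_-\ge N_+R_+\big((\varrho_1-c)\cos^2\psi-2\sin\psi\big)\gtrsim N_+R_+ .$$
Thus $\dot m_-/m_-\gtrsim R_+/\epsilon_0$, while $\dot m_+/m_+\lesssim R_+$. Again (11) is negative.

**The mass ratio decreases.** By (2),
$$\tfrac{d}{dt}\log(N_+/N_-)\ge2R_+\big(s(1-\varrho_1)-\epsilon_0\big)\gtrsim R_+ .$$

**The negative score stays large.** Put $x=\mu^{(k+1)/2}/m_+$, so that $x(0)\asymp1$ and $m_-/\mu\asymp1/(x\sqrt\varrho)$. Then $\dot\mu/\mu\lesssim R_+/x$. By (4) and $\varrho<1$, we have $\dot m_+/m_+\ge\min(1-c,2s^2)R_+$. So $x$ decreases whenever it exceeds a fixed constant. It therefore stays bounded, and $m_-\gtrsim\mu\ge M$.

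**Conclusion.** These three estimates give $I=[0,\infty)$. We have $\int R_+\,dt=\infty$, since otherwise $N_+$ would be bounded and $R_+$ bounded below. Hence $N_-/N_+\to0$, $m_+\to\infty$ and $\psi\to0$. Moreover $\mu^{k-1}\gtrsim(m_+/m_-)^2\to\infty$ and $m_-\gtrsim\mu$. So the scores diverge and $e_{\max}\to0$.

If $c>2/(k+1)$, Remark B.7 applies. Suppose instead that $c<2/(k+1)$. As long as $\varrho>c$ we have $\psi=0$ and $\mu=(1+o(1))N_-$. Then (11) equals $2sR_+(2-(k+1)\varrho+o(1))$, which is positive near $\varrho=c$. Thus $\varrho>c$ forever, and no neuron leaves its normal. □

## C Proofs for the Two-Hyperplane Model

### C.1 The radial laws

Choose numbers $M_n$, $n\ge2$, so large that
$$\log M_n\ge(n!)^2,\qquad M_{n+1}\ge M_n^8,\qquad n!\,\chi(1/M_n)/M_n\le2^{-n}.$$
Give the radius $1/M_n$ probability $n!/M_n$, in class $+$ for even $n$ and in class $-$ for odd $n$. Put the remaining mass of each class at the single radius in $[1,2]$ that makes its mean radius equal to $1$. Then $\mathbb E\chi(\rho_\pm)<\infty$.

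The radii are bounded and the active moments of the two classes are equal. We may therefore use the following results of [ADR]. None of them uses the inverse moment, as noted at the start of Appendix C there.

- For small enough $\varepsilon$, with probability at least $1-5(3/4)^J$, every trajectory has all neurons on normals at a common time, with all four normals occupied (Theorem C.3 and Proposition 14).
- From then on, all neurons stay in $U$ and on their arcs (Theorem C.4).
- The loss tends to zero and all four scores diverge (Corollary C.3).

This proves part 1 of Theorem 3.3.

Fix an orientation $\tau$. It obeys (2) with $R_y=A_y(m_y)$, where
$$A_y=-\frac{d\Lambda_y}{dm},\qquad \Lambda_y(m)=\tfrac12\,\mathbb E\int_0^1e^{-m\rho_yv}\varphi_d(v)\,dv,$$
and $\varphi_d$ is the density of one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. We treat large even $n$; for odd $n$ the classes are exchanged. Constants do not depend on $n$.

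**Lemma C.1.** *For $1\le m\le M_n$,*
$$m^{-2}\lesssim A_\pm(m)\lesssim n!\,m^{-2},\qquad A_+(m)\gtrsim n!/M_n^2. \tag{12}$$
*There are $C_+\asymp(n-2)!$ and $C_-\asymp(n-1)!$ such that, for $M_n^{1/5}\le m\le M_n$ and $i=0,1,2$,*
$$|\Lambda_y^{(i)}(m)|=\frac{i!\,C_y}{m^{i+1}}\Big(1+O(M_n^{-1/20})+\mathbf 1_{y=+}\,O\big(n^2(m/M_n)^{i+1}\big)\Big). \tag{13}$$

*Proof.* The density $\varphi_d$ is integrable, and it is smooth and positive near $0$. So $\int_0^1v^ie^{-xv}\varphi_d(v)\,dv$ is of order $(1+x)^{-i-1}$ for $x\ge0$, and equals $\varphi_d(0)\,i!\,x^{-i-1}(1+O(1/x))$ for $x\ge1$.

Atom $j$ therefore contributes an amount of order $j!/(M_j+m)^{i+1}$ to $|\Lambda_y^{(i)}(m)|$. When $m\ge M_j$, this contribution is $\frac12\varphi_d(0)\,i!\,j!\,m^{-i-1}(1+O(M_j/m))$. The atom in $[1,2]$ behaves in the same way, with $j!$ and $M_j$ replaced by constants. Summing gives (12).

For (13), the atoms preceding $n$ give the main term, with relative error $O(M_{n-1}/m)=O(M_n^{-1/20})$. The later atoms contribute $O(n!/M_n^{i+1})$ in class $+$ and $O((n+1)!/M_{n+1}^{i+1})$ in class $-$. □

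### C.2 Proof of Theorem 3.3, parts 2 and 3

For the fixed orientation write
$$N=N_++N_-,\quad R=R_++R_-,\quad h_y=\frac{m_y}N,\quad L=\sum_y\Lambda_y(m_y),\quad B=\sum_ym_yR_y .$$
We work after a time $t_0$ beyond which $m_\pm\ge1$. Then $\dot N=2B>0$ and $N\to\infty$.

**Step 1: both scores are a definite fraction of $N$.** By (4), $\dot m_y\ge2s^2R_yN_y-2R_{-y}N$. Since $m_y\le N_y$, this gives
$$\dot h_y\ge2R_yh_y(s^2-h_y)-4R_{-y}.$$
Also $h_++h_-\ge1-c$, because $\sin(\theta+\psi)-\sin\psi\ge1-c$ on each arc.

Suppose $N\le M_n$ and $h_y\le\frac12\min(s^2,1-c)$. Then (12) gives $R_yh_y\gtrsim1/(h_yN^2)$ and $R_{-y}\lesssim n!/N^2$. So $\dot h_y>0$ whenever $h_y\le\delta_n:=c_1/n!$, for a small constant $c_1$. For large $n$ we have $h_\pm(t_0)>\delta_n$, and therefore
$$N_\pm/N\ge h_\pm\ge\delta_n\qquad\text{as long as }N\le M_n. \tag{14}$$

**Step 2: the network realigns exactly before atom $n$ matters.** Consider the period in which $M_n^{1/4}\le N\le M_n^{1/2}$. By (13) and (14),
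$$B=L\big(1+O(M_n^{-1/20})\big),\qquad 1\lesssim LN\lesssim(n!)^2. \tag{15}$$
From (2),
$$-\dot L=\sum_yN_y(2G_y^2+\dot\psi_y^2)=\frac{2B^2}N+\frac{2N_+N_-}N(G_+-G_-)^2+\sum_yN_y\dot\psi_y^2 .$$
Fix a small $\eta\le s(1-c)/8$, depending only on $\theta$. Suppose that at almost every time in the period, one of $|G_+-G_-|$, $|\dot\psi_+|$, $|\dot\psi_-|$ is at least $\eta R$. Since $B\le NR$, (14) gives $-\dot L\ge(2+\delta_n\eta^2)B^2/N$. Hence
$$\frac{d\log(LN)}{d\log N}\le1-\frac BL\Big(1+\frac{\delta_n\eta^2}2\Big)\le-\frac{\delta_n\eta^2}4 .$$
Over the period, $\log(LN)$ would fall by at least a constant times $\delta_n\log M_n\gtrsim n!$. This contradicts (15). So there is a time at which (2) holds and all three quantities are less than $\eta R$.

We claim that $\psi_+=\psi_-=0$ at that time. Suppose $\psi_y>0$. Then $|T_y|<\eta R$. Since $\cos(\theta+\psi_y)\le c\cos\psi_y$ and $\cos\psi_y\ge s$,
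$$R_{-y}\le cR_y+\eta R/s .$$
This cannot hold for both values of $y$, so $\psi_{-y}=0$. It also implies $R_y\ge R/2$. Now (3) gives $G_y\ge sR_y-\eta R$, while $G_{-y}=sR_{-y}\le scR_y+\eta R$. Therefore
$$G_y-G_{-y}\ge\tfrac12s(1-c)R-2\eta R>\eta R,$$
a contradiction.

So both groups are on their normals, and $s|R_+-R_-|<\eta R$. For small $\eta$, this puts $\varrho=R_-/R_+$ in $[c^{1/2},c^{-1/2}]$.

**Step 3: alignment lasts until atom $n$ is felt.** While $c<\varrho<1/c$, both groups stay normal and $m_y=sN_y$ increases. Moreover,
$$\dot\varrho/\varrho=2sR_+(E_+-E_-\varrho),\qquad E_y=m_y\Lambda_y^{(2)}(m_y)/A_y(m_y).$$
Fix a small $\epsilon_0>0$, independent of $n$. While $m_+\le\epsilon_0M_n/n$ and $m_-\le M_n$, (13) gives $E_\pm=2+O(\epsilon_0^2)+o(1)$. So $\varrho$ cannot leave $[c^{1/2},c^{-1/2}]$.

By (13) again, $m_-/m_+\asymp\sqrt{C_-/C_+}\asymp\sqrt n$. Hence the bound on $m_+$ is reached before the bound on $m_-$, at a time $t_n$. Both groups are normal on an interval ending at $t_n$, and
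$$N_+(t_n)\asymp M_n/n,\qquad N_-(t_n)\asymp M_n/\sqrt n. \tag{16}$$

**Step 4: the light group crosses its arc.** Use the clock $u=\int_{t_n}^tR\,dt$, and put $I=\int_{t_n}^tR_-\,dt$. Fix an integer $\nu\ge2$ and consider $0\le u\le\nu^2$. Since $|G_y|\le R$, each mass changes by a factor of at most $e^{2\nu^2}$. For $n$ large in terms of $\nu$, (16) gives
$$m_+\le M_n,\qquad M_n^{1/5}\le sN_-/2\le m_-\le M_n .$$
By (12), $R_+\gtrsim n!/M_n^2$, so the clock reaches $\nu^2$ in finite time. By (13), $R_-\lesssim(n-1)!/N_-^2$.

Identity (3) gives $\frac{d}{dt}\log(\sqrt{N_-}\cos\psi_-)\ge sR_-$, and so $N_-\ge N_-(t_n)e^{2sI}$. Combining these bounds with (16),
$$\frac{dI}{du}\le\frac{R_-}{R_+}\le Ce^{-4sI},$$
where $C$ is independent of $n$ and $\nu$. Hence $I=O(\log\nu)$ at $u=\nu^2$. Split the clock range into $\nu$ blocks of length $\nu$. On one of them, $I$ increases by only $O(\nu^{-1}\log\nu)$.

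Let $x=\pi/2-\theta-\psi_+$ be the distance to the far end of the arc. By (2), $\dot x\le-R_+\sin x+R_-$, and so
$$\frac{dx}{du}\le-\frac2\pi x+2\frac{dI}{du}.$$
At the end of the chosen block, $x\le\frac\pi2e^{-2\nu/\pi}+O(\nu^{-1}\log\nu)$. Letting $n\to\infty$ through even integers, and then $\nu\to\infty$, gives $\limsup\psi_+=\pi/2-\theta$. Odd $n$ give the same for $\psi_-$.

Both angles are continuous and vanish on an interval ending at each $t_n$, and $t_n\to\infty$. This proves part 2.

**Step 5: the classifier oscillates.** Let $\boldsymbol x\in K+\tau(\alpha\boldsymbol u_++\beta\boldsymbol u_-)$ with $\alpha,\beta>0$. Neurons of orientation $-\tau$ are inactive at $\boldsymbol x$, so
$$f(\boldsymbol x;t_n)=s\big(\alpha N_+(t_n)-\beta N_-(t_n)\big).$$
By (16), the ratio $N_+(t_n)/N_-(t_n)$ tends to $0$ along even $n$ and to $\infty$ along odd $n$. So the sign alternates for large $n$.

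Finally, if $\xi/\|\xi\|$ converged, some orientation would carry positive mass in the limit. Its ratio $N_+/N_-$ would then converge in $[0,\infty]$, which we have just excluded. This proves part 3. □
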